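# Tuned Quasi-Global Momentum: Linear Speedup without Bounded Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-global momentum (QG-DSGDm; Lin et al., 2021) exchanges one model per round and performs well on heterogeneous data. Its known guarantee, however, requires uniformly bounded heterogeneity and almost no momentum, and does not improve on decentralized SGD.

We prove that the unchanged algorithm, with constant parameters tuned to the horizon $T$, attains linear speedup on smooth non-convex problems with bounded gradient variance and **no uniform bound on heterogeneity**. Only the heterogeneity at the initial point enters the rate. The heterogeneity term is $O((\omega T)^{-2/3})$, and $O((\omega T)^{-4/5})$ when the local losses are bounded below. Here $\omega\asymp\sqrt\rho$ for a fixed positive semidefinite gossip matrix with spectral gap $\rho$, and $\omega\asymp\rho$ for directed, time-varying, doubly stochastic matrices that contract at rate $\rho$ in mean square.

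For the averaged squared gradient norm, we show that both heterogeneity terms are tight over all constant step sizes and momentum weights. We also show that local heavy-ball momentum with constant parameters has no such worst-case guarantee. Finally, we locate the worst-case stability threshold of QG-DSGDm.

## 1 Introduction

| Method | Vectors per round | Heterogeneity condition | Transient time |
|---|---|---|---|
| DSGD (Koloskova et al., 2020) | 1 | uniformly bounded | $n^3/\rho^4$ |
| QG-DSGDm (Lin et al., 2021) | 1 | uniformly bounded | $n^3/\rho^4$ |
| Exact diffusion (Alghunaim & Yuan, 2022) | 1 | none | $n^3/\rho^2$ |
| **QG-DSGDm (Theorem 3.1)** | 1 | **none** | $n^3/\rho^2$ |
| **QG-DSGDm (Theorem 3.1)** | 1 | $f_i$ bounded below | $n^{5/3}/\rho^{4/3}+n^2/\rho$ |
| Momentum Tracking (Takezawa et al., 2023) | 2 | none | $n^3/\rho^8$ |
| DSMT (Huang et al., 2024) | 2 | $f_i$ bounded below | $n^{5/3}/\rho$ |
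| DeTAG (Lu & De Sa, 2021) | 2, with inner loops | none | $\tilde O(n/\rho)$ |

*Table 1. Upper bounds on the number of rounds before the rate $O(1/\sqrt{nT})$ sets in, for $n$ nodes on a fixed undirected graph with smooth non-convex losses. Other problem constants are suppressed. Earlier entries follow the comparisons of Huang et al. (2024) and Yuan et al. (2022).*

In decentralized learning, nodes train a common model by combining local stochastic gradient steps with averaging over their neighbors. When the nodes hold different data, their gradients pull the models apart, and this slows down decentralized SGD (DSGD).

Lin et al. (2021) proposed a remedy with no communication overhead: each node builds its momentum from the displacement of its own model, measured after averaging. The resulting method, QG-DSGDm, outperformed local momentum, D$^2$ and gradient tracking in their experiments.

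Their theorem does not explain this success. It bounds heterogeneity uniformly over the parameter space and recovers the rate of DSGD. It also requires $\beta/(1-\beta)\le\rho/21$ for the momentum weight, while the experiments use $\beta=0.9$. Later work took the dependence on heterogeneity as a reason to add a tracking variable, at the cost of a second message (Takezawa et al., 2023).

We show that quasi-global momentum removes the need for a uniform heterogeneity bound by itself. The effect appears when $\beta$ is close to one, a regime that the original analysis excludes. Our contributions, all for constant parameters, are as follows.

- We prove linear speedup for QG-DSGDm under smoothness and bounded variance, with no uniform heterogeneity bound. The result covers directed and time-varying doubly stochastic networks.
- We prove that the same buffer accelerates communication for positive semidefinite gossip matrices, also under independent link failures. On a fixed graph with losses bounded below, the transient time improves on that of exact diffusion in both $n$ and $\rho$. On a ring it is $n^{13/3}$, against $n^7$ for exact diffusion and $n^{11}$ in the original analysis.
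- We prove matching lower bounds for the heterogeneity terms of QG-DSGDm, and a worst-case separation from local momentum.
- We replace the constraint on $\beta$ by a sharp worst-case threshold. Some constraint is necessary: with the default parameters and a small step size, the local models can diverge on a directed ring of eight or more nodes.

These results concern QG-DSGDm itself. As Table 1 shows, methods with a second message or inner loops still have shorter transient times in general.

## 2 Related Work

**Heterogeneity in decentralized learning.** Koloskova et al. (2020) analyze DSGD under bounded heterogeneity. D$^2$ and exact diffusion (Tang et al., 2018; Alghunaim & Yuan, 2022) and gradient tracking (Koloskova et al., 2021) remove that assumption by maintaining a correction for each node's bias. Lu & De Sa (2021) and Yuan et al. (2022) reach the optimal rate up to logarithms with large batches and repeated gossip. QG-DSGDm uses none of these devices.

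**Momentum in decentralized learning.** Momentum has been combined with tracking (Takezawa et al., 2023; Huang et al., 2024) and with exact diffusion (Hu et al., 2025). Ghaderyan & Werner (2026) combine the quasi-global buffer with primal averaging. Yuan et al. (2021) show that local momentum amplifies the heterogeneity bias. For convex losses, Jakovetić et al. (2014) and Fallah et al. (2022) analyze methods that extrapolate models before gossip.

**Global momentum with a server.** Mime (Karimireddy et al., 2020) inserts a server momentum into local steps. Cheng et al. (2024) prove that such a momentum frees federated averaging from bounded heterogeneity, which is the closest precedent for our main result. In their setting all clients receive the same buffer. Here the buffers are private and are never communicated.

**Accelerated gossip.** Even et al. (2021) accelerate randomized pairwise gossip. Our consensus potential adapts the one used for accelerated randomized projections (Liu & Wright, 2016; Gower et al., 2018), and the parameter $\chi$ below comes from that literature. Dvinskikh et al. (2026) give a resonance example for momentum on varying networks.

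## 3 Method

### 3.1 Notation and Setting

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. The rows of $X^t\in\mathbb R^{n\times d}$ are the local models $x_i^t$, and $\bar x^t$ is their mean. All nodes start at $x^0$. The rows of $\nabla F(X)$ are $\nabla f_i(x_i)$.

Write $J=\frac1n\mathbf 1\mathbf 1^\top$ and $\Pi=I-J$. Matrix norms are Frobenius norms, $\|Z\|_\Omega^2=\operatorname{tr}(Z^\top\Omega Z)$, and $K^+$ is a pseudoinverse. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $C$ denotes an absolute constant. We measure heterogeneity and error by

$$
H(x)^2=\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^2,
\qquad
\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar x^t)\|^2 .
$$

### 3.2 The QG-DSGDm Algorithm

Let $G^t$ contain the stochastic gradients at $X^t$. For $\eta>0$ and $\beta,\mu\in[0,1)$, the algorithm of Lin et al. (2021) starts from $M^0=0$ and iterates

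$$
X^{t+1}=W_t\big(X^t-\eta(\beta M^t+G^t)\big),
\qquad
M^{t+1}=\mu M^t+(1-\mu)\frac{X^t-X^{t+1}}{\eta}. \tag{1}
$$

We use three derived parameters:

$$
\nu=1-\mu,\qquad b=(1-\beta)\nu,\qquad \tilde\eta=\frac{\eta}{1-\beta}.
$$

**Two different step sizes.** The average model moves like SGD with step size $\tilde\eta$ and a delay of about $1/b$ rounds. A persistent difference between local gradients, on the other hand, produces a disagreement that does not move. The buffer does not register it, so its size is proportional to $\eta$. Taking $\beta$ close to one therefore shrinks the disagreement while preserving the speed of the average. The difficulty is that the network then becomes a weakly damped oscillator, and the proof has to rule out resonance.

### 3.3 Convergence Analysis

Proofs for this section are in Appendix A. We write $\mathbb E_t$ for expectation conditional on the history before round $t$.

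**Assumption 1 (losses and noise).** Each $f_i$ is $L$-smooth, and $f^\star=\inf f>-\infty$. Given the history, the rows of $G^t-\nabla F(X^t)$ are independent, centered, and have second moment at most $\sigma^2$.

**Assumption 2 (network).** Each $W_t$ is doubly stochastic and, given the history, independent of $G^t$. For some $\rho\in(0,1]$, one of the following holds.

- **(G) General networks.** $\mathbb E_t\|W_t\Pi Z\|^2\le(1-\rho)\|\Pi Z\|^2$ for all $Z$. In this case set $\chi=R=1/\rho$.
- **(S) Symmetric networks.** $W_t$ is symmetric with $0\preceq W_t\preceq I$. The matrices $K_t=I-W_t$ have a fixed conditional mean $\mathbb E_tK_t=K\succeq\rho\Pi$, and $\mathbb E_t[K_tK^+K_t]\preceq\chi K$ with $\chi\le1/\rho$. In this case set $R=\frac1n\operatorname{tr}K^+\le 1/\rho$.

Condition (G) is the network assumption of Lin et al. (2021). In (S), the value $\chi=1/\rho$ is always valid, and a fixed matrix has $\chi=1$.

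We consider three problem classes, each with parameters $\Delta>0$ and $\zeta\ge0$.

- **(H0) No further assumption.** Take $\Delta\ge f(x^0)-f^\star$ and $\zeta\ge H(x^0)$.
- **(H1) Losses bounded below.** Take $\Delta\ge f(x^0)-\frac1n\sum_i\inf f_i$ and $\zeta^2=2L\Delta$.
- **(H2) Bounded heterogeneity.** Assume $H(x)^2\le\zeta^2+\|\nabla f(x)\|^2$ for all $x$, and take $\Delta\ge f(x^0)-f^\star$.

**Theorem 3.1 (Convergence of tuned QG-DSGDm).** *There is an absolute constant $c_0\in(0,1/8]$ with the following property. Let Assumptions 1 and 2 hold, choose $\mu$ with $\rho/8\le\nu\le1/(8\chi)$, and define*

$$
\omega=\sqrt{\nu\rho},\qquad \Lambda=\frac{1+\nu R}{\nu^2}\le\frac9{\omega^2}.
$$

*In class (H0), (H1) or (H2), set $\beta=1-b/\nu$ and $\eta=c_0b^2/(\nu L)$, where*

$$
b=\min\left\{\frac\omega8,\ \Big(\frac{nL\Delta}{\sigma^2T}\Big)^{1/2},\ \Big(\frac{L\Delta}{\Lambda\sigma^2T}\Big)^{1/4},\ \Big(\frac{\omega^4L\Delta}{\zeta^2T}\Big)^{1/5},\ \Big[\Big(\frac{\omega^2}{T}\Big)^{1/3}\Big]\right\}. \tag{2}
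$$

*If $bT\ge1$, then*

$$
\mathcal E_T\lesssim
\sqrt{\frac{L\Delta\sigma^2}{nT}}
+(\Lambda\sigma^2)^{1/4}\Big(\frac{L\Delta}{T}\Big)^{3/4}
+\zeta^{2/5}\Big(\frac{L\Delta}{\omega T}\Big)^{4/5}
+\frac{L\Delta}{\omega T}
+\Big[\frac{L\Delta}{(\omega T)^{2/3}}\Big]. \tag{3}
$$

*The entries in square brackets are present only in class (H0).*

Entries of (2) with a zero denominator are omitted. If $bT<1$, the right side of (3) is at least of order $L\Delta$, and the initial point already meets that bound.

**Remark 3.2 (Linear speedup).** The first term of (3) is the optimal centralized rate (Arjevani et al., 2023; Lu & De Sa, 2021). With $L,\Delta,\sigma,\zeta$ fixed, it dominates after $O(n^3/\omega^4)$ rounds in class (H0). In the other two classes it dominates after $O(n^{5/3}/\omega^{8/3}+n^2\Lambda)$ rounds. From then on, the second entry of (2) is the minimum, and it involves neither $\rho$ nor $\zeta$.

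**Remark 3.3 (Network dependence).** For a fixed positive semidefinite matrix, $\mu=7/8$ gives $\omega\asymp\sqrt\rho$. So does the usual $\mu=0.9$ when $\rho\le0.8$. Any symmetric gossip matrix qualifies after passing to $(I+W)/2$. On general networks, $\mu=1-\rho/8$ gives $\omega\asymp\rho$.

Acceleration survives link failures. Start from a positive semidefinite gossip matrix $I-\sum_ew_eL_e$ with gap $\rho_0$, where $L_e$ is the Laplacian of edge $e$. Keep each edge independently with probability $p$ in each round. Since $pw_eL_e\preceq K$, we have $pw_eL_eK^+L_e\preceq L_e$, and therefore

$$
\mathbb E[K_tK^+K_t]=K+p(1-p)\sum_ew_e^2L_eK^+L_e\preceq K/p .
$$

Thus $\rho=p\rho_0$ and $\chi=1/p$, and $\nu=p/8$ gives $\omega\asymp p\sqrt{\rho_0}$.

**Remark 3.4 (Rings).** A lazy ring has $\rho\asymp n^{-2}$ and $R\asymp n$. In class (H2) with $\zeta\le\sigma/n$, the transient time is $O(n^3L\Delta/\sigma^2)$. In this mildly heterogeneous regime QG-DSGDm reaches the order $n/\rho$ with no logarithm, which improves on every earlier entry of Table 1.

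### 3.4 Connection with Other Methods

**Connection with local momentum.** DSGDm uses $M^t=\beta M^{t-1}+G^t$ with $M^{-1}=0$, and $X^{t+1}=W_t(X^t-\eta M^t)$. Its buffer multiplies the common gradient and the local biases by the same factor $1/(1-\beta)$. The two step sizes of Section 3.2 then coincide.

**Connection with tracking.** D$^2$ and gradient tracking cancel the local biases at a fixed point. QG-DSGDm keeps a bias and makes it small relative to its progress. In class (H0), heterogeneity may grow along the trajectory, but at most linearly in the distance traveled. The last entry of (2) keeps this growth harmless for $T$ rounds.

## 4 Understanding QG-DSGDm

### 4.1 The Heterogeneity Terms Are Tight

**Theorem 4.1 (Lower bounds for constant parameters).** *Let $n$ be even, $\rho\in(0,1/2]$, and $W_t=(1-\rho)I+\rho J$. Fix any $\eta>0$ and $\beta,\mu\in[0,1)$. Put $\omega=\sqrt{\rho\max\{\nu,\rho/8\}}$ and let $T\ge\max\{5,1/\omega\}$. For given $L,\Delta,\zeta$, let $\epsilon$ be the supremum of $\mathcal E_T$ over one-dimensional quadratic problems with exact gradients that satisfy Assumption 1 and belong to the stated class.*

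1. *In each of (H0), (H1) and (H2), QG-DSGDm has*
$$\epsilon\gtrsim\min\Big\{L\Delta,\ \zeta^2,\ \zeta^{2/5}\Big(\frac{L\Delta}{\omega T}\Big)^{4/5}\Big\}.$$
2. *In (H0), even with $\zeta=0$, QG-DSGDm has $\epsilon\gtrsim L\Delta\,(\omega T)^{-2/3}$.*
3. *In (H0), even with $\zeta=0$, QG-DSGDm has $\epsilon\gtrsim L\Delta\min\{1,\sqrt{(1-\beta)/(\rho T)}\}$, and DSGDm has $\epsilon\gtrsim L\Delta\min\{1,(\rho T)^{-1/2}\}$.*

The proof is in Appendix B. This network satisfies both (G) and (S). Hence, for every $\mu$ allowed in Theorem 3.1 and all large $T$, no choice of $\eta$ and $\beta$ improves either heterogeneity term in (3).

Part 3 separates the two kinds of momentum. The worst-case error of DSGDm stays at least of order $(\rho T)^{-1/2}$ however many nodes are added. The same holds for QG-DSGDm under the constraint $\beta/(1-\beta)\le\rho/21$, so leaving that range is necessary for Theorem 3.1.

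### 4.2 The Stability Threshold

Theorem 3.1 takes $\mu$ close to one on general networks. The next result shows that this is necessary when $\beta$ is large. Define

$$
\Theta=\sqrt{1-\rho}\,\Big(1+\frac{2\beta(1-\mu)}{1+\mu}\Big).
$$

**Theorem 4.2 (Worst-case stability).**

1. *Suppose that $\Theta<1$, that Assumptions 1 and 2(G) hold, and that $H(x)\le\zeta$ for all $x$. If $\Delta\ge f(x^0)-f^\star$ and $8\eta L\le\min\{(1-\beta)^2(1-\mu),\,1-\Theta\}$, then*
$$
\mathcal E_T\lesssim\frac{\Delta}{\tilde\eta T}+\frac{\tilde\eta L\sigma^2}{n}+\frac{\eta^2L^2(\zeta^2+\sigma^2)}{(1-\Theta)^2}.
$$
2. *If $\Theta>1$, there are a fixed matrix satisfying (G) and strongly convex quadratic losses with bounded heterogeneity for which $\frac1n\sum_if(x_i^t)$ is unbounded. This holds with exact gradients and every sufficiently small $\eta>0$.*
3. *For $\beta=\mu=0.9$, the same divergence occurs on every directed ring with $n\ge8$ in which each node averages itself and its successor with equal weights.*

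The proof is in Appendix C. For small $\rho$, the threshold is $\beta(1-\mu)\asymp\rho$. Any $\beta<1$ is therefore stable if the buffer changes slowly enough.

## Conclusion

With its momentum tuned to the horizon, QG-DSGDm attains linear speedup without bounded heterogeneity, and it accelerates gossip on undirected networks. Both effects come from the original update and need no extra communication. We determined its worst-case heterogeneity terms and its stability threshold.

Several questions remain. We do not know whether the $T^{-3/4}$ noise term is tight, and we do not treat the boundary case $\Theta=1$. Our lower bounds concern constant parameters and the averaged gradient norm. They leave room for schedules and for other output rules.

## References

- Alghunaim, S. A. and Yuan, K. A unified and refined convergence analysis for non-convex decentralized learning. *IEEE Trans. Signal Processing*, 2022.
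- Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- Cheng, Z., Huang, X., Wu, P., and Yuan, K. Momentum benefits non-IID federated learning simply and provably. *ICLR*, 2024.
- Dvinskikh, D., Novitskii, A., Yarmoshik, D., Rogozin, A., Matyukhin, V., and Gasnikov, A. Accelerated consensus and decentralized optimization over slowly varying networks. arXiv:2609.33824, 2026.
- Even, M., Berthier, R., Bach, F., Flammarion, N., Gaillard, P., Hendrikx, H., Massoulié, L., and Taylor, A. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. *NeurIPS*, 2021.
- Fallah, A., Gürbüzbalaban, M., Ozdaglar, A., Şimşekli, U., and Zhu, L. Robust distributed accelerated stochastic gradient methods for multi-agent networks. *JMLR*, 2022.
- Ghaderyan, D. and Werner, S. DPA: Decentralized primal averaging with quasi-global momentum for highly heterogeneous data. arXiv:2611.16871, 2026.
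- Gower, R. M., Hanzely, F., Richtárik, P., and Stich, S. U. Accelerated stochastic matrix inversion: General theory and speeding up BFGS rules for faster second-order optimization. *NeurIPS*, 2018.
- Hu, Y., Chen, X., Liu, W., and Mao, X. A bias-correction decentralized stochastic gradient algorithm with momentum acceleration. arXiv:2501.19082, 2025.
- Huang, K., Pu, S., and Nedić, A. An accelerated distributed stochastic gradient method with momentum. arXiv:2402.09714, 2024.
- Jakovetić, D., Xavier, J., and Moura, J. M. F. Fast distributed gradient methods. *IEEE Trans. Automatic Control*, 2014.
- Karimireddy, S. P., Jaggi, M., Kale, S., Mohri, M., Reddi, S. J., Stich, S. U., and Suresh, A. T. Mime: Mimicking centralized stochastic algorithms in federated learning. arXiv:2008.03606, 2020.
- Koloskova, A., Loizou, N., Boreiri, S., Jaggi, M., and Stich, S. U. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.
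- Koloskova, A., Lin, T., and Stich, S. U. An improved analysis of gradient tracking for decentralized machine learning. *NeurIPS*, 2021.
- Lin, T., Karimireddy, S. P., Stich, S. U., and Jaggi, M. Quasi-global momentum: Accelerating decentralized deep learning on heterogeneous data. *ICML*, 2021.
- Liu, J. and Wright, S. J. An accelerated randomized Kaczmarz algorithm. *Mathematics of Computation*, 2016.
- Lu, Y. and De Sa, C. Optimal complexity in decentralized training. *ICML*, 2021.
- Takezawa, Y., Bao, H., Niwa, K., Sato, R., and Yamada, M. Momentum tracking: Momentum acceleration for decentralized deep learning on heterogeneous data. *TMLR*, 2023.
- Tang, H., Lian, X., Yan, M., Zhang, C., and Liu, J. D$^2$: Decentralized training over decentralized data. *ICML*, 2018.
- Yuan, K., Chen, Y., Huang, X., Zhang, Y., Pan, P., Xu, Y., and Yin, W. DecentLaM: Decentralized momentum SGD for large-batch deep training. *ICCV*, 2021.
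- Yuan, K., Huang, X., Chen, Y., Zhang, X., Zhang, Y., and Pan, P. Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization. *NeurIPS*, 2022.

## A Convergence Rate Proofs

Fix a horizon $\tau\le T$. In this appendix, $\sum$ without limits means $\sum_{t=0}^{\tau-1}$. All second moments are finite by Assumption 1.

### A.1 The Average Model

**Virtual sequence.** We use the virtual sequence of Lin et al. (2021). Let $\bar m^t$ and $\bar g^t$ be the row means of $M^t$ and $G^t$. Averaging (1) gives

$$
\bar x^{t+1}=\bar x^t-\eta(\beta\bar m^t+\bar g^t),\qquad \bar m^{t+1}=(1-b)\bar m^t+\nu\bar g^t .
$$

With $e^t=-\eta\beta\bar m^t/b$ and $\hat x^t=\bar x^t+e^t$, we obtain

$$
\hat x^{t+1}=\hat x^t-\tilde\eta\bar g^t,\qquad e^{t+1}=(1-b)e^t-\beta\tilde\eta\bar g^t,\qquad e^0=0. \tag{4}
$$

Let $E^t=\Pi X^t$. Define the accumulated gradient, momentum and consensus terms

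$$
\mathcal G=\sum\mathbb E\|\nabla f(\hat x^t)\|^2,\qquad
\mathcal M=L^2\sum\mathbb E\|e^t\|^2,\qquad
\mathcal C=\frac{L^2}{n}\sum\mathbb E\|E^t\|^2 .
$$

For $\tau=T$, smoothness gives $T\mathcal E_T\le2(\mathcal G+\mathcal M)$.

**Lemma A.1 (Progress of the virtual sequence).** *If $\tilde\eta L\le b/8$, then*

$$
\frac2{\tilde\eta}\big(\mathbb Ef(\hat x^\tau)-f(x^0)\big)+\mathcal G+31\mathcal M\le\mathcal C+\frac{5\tilde\eta L\sigma^2\tau}{n}.
$$

*Proof.* Put $h^t=\mathbb E_t\bar g^t$ and $\mathcal H=\sum\mathbb E\|h^t\|^2$. The conditional variance of $\bar g^t$ is at most $\sigma^2/n$. Smoothness and $\tilde\eta L\le1/2$ give

$$
\mathbb E_tf(\hat x^{t+1})\le f(\hat x^t)-\frac{\tilde\eta}2\|\nabla f(\hat x^t)\|^2-\frac{\tilde\eta}4\|h^t\|^2+\frac{\tilde\eta}2\|\nabla f(\hat x^t)-h^t\|^2+\frac{L\tilde\eta^2\sigma^2}{2n}.
$$

Moreover, $\|\nabla f(\hat x^t)-h^t\|^2\le L^2(\|e^t\|^2+\|E^t\|^2/n)$. Summing over $t$,

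$$
\frac2{\tilde\eta}\big(\mathbb Ef(\hat x^\tau)-f(x^0)\big)+\mathcal G+\frac{\mathcal H}2\le\mathcal M+\mathcal C+\frac{\tilde\eta L\sigma^2\tau}n .
$$

By (4) and convexity of the squared norm,

$$
\mathbb E_t\|e^{t+1}\|^2\le(1-b)\|e^t\|^2+\frac{\tilde\eta^2}{b}\|h^t\|^2+\frac{\tilde\eta^2\sigma^2}n .
$$

Summing gives $\mathcal M\le\mathcal H/64+\tilde\eta L\sigma^2\tau/(8n)$. Eliminating $\mathcal H$ proves the lemma. ∎

### A.2 The Consensus Error

**Disagreement dynamics.** Put $P^t=-\eta\beta\Pi M^t/\nu$. Then $E^0=P^0=0$, and (1) gives

$$
E^{t+1}=W_t\big(E^t+\nu P^t-\eta\Pi G^t\big),\qquad P^{t+1}=\mu P^t+\beta(E^{t+1}-E^t). \tag{5}
$$

General networks are handled by a small-gain argument.

**Lemma A.2 (General networks).** *Under (G), if $\Theta<1$, then*

$$
\sum\mathbb E\|E^t\|^2\le\frac{\eta^2}{(1-\Theta)^2}\sum\mathbb E\|\Pi\nabla F(X^t)\|^2+\frac{\eta^2n\sigma^2\tau}{1-\Theta}.
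$$

*Proof.* By (5), the sequence $P$ is obtained from $E$ by the causal filter $\beta(1-z)/(1-\mu z)$, where $z$ is the delay. On the unit circle, $|1-\mu z|^2=\nu^2+\mu|1-z|^2$, so the filter has modulus at most $2\beta/(1+\mu)$. Parseval's identity, applied on each sample path to $E$ truncated after time $\tau-1$, gives

$$
\Big(\sum\|E^t+\nu P^t\|^2\Big)^{1/2}\le\Big(1+\frac{2\beta\nu}{1+\mu}\Big)\Big(\sum\|E^t\|^2\Big)^{1/2}.
$$

Let $u^2=\sum\mathbb E\|E^t\|^2$ and $v^2=\sum\mathbb E\|\Pi\nabla F(X^t)\|^2$. Apply (G) to (5), separate the centered noise, and use Minkowski's inequality:

$$
u^2\le(\Theta u+\eta v)^2+\eta^2n\sigma^2\tau\le\Theta u^2+\frac{\eta^2v^2}{1-\Theta}+\eta^2n\sigma^2\tau .
$$

Rearranging proves the lemma. ∎

**A slowly moving reference point.** From now on we use the parameters of Theorem 3.1. They satisfy $b\le\omega/8\le1/8$ and $\nu/\rho\ge1/8$, and hence $\beta\ge1/2$.

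Define $w^t=\hat x^t-e^t/\beta$, so that $w^0=x^0$. By (4), the current gradient cancels in its increment:

$$
w^{t+1}-w^t=\frac b\beta e^t,\qquad\|w^t-\bar x^t\|\le\|e^t\|,\qquad\|w^t-\hat x^t\|\le2\|e^t\|. \tag{6}
$$

Split the gradients as $\Pi G^t=D^t+N^t+\Xi^t$, where

$$
D^t=\Pi\nabla F\big(\mathbf 1(w^t)^\top\big),\qquad N^t=\Pi\nabla F(X^t)-D^t,\qquad\Xi^t=\Pi\big(G^t-\nabla F(X^t)\big).
$$

Smoothness and (6) give

$$
\|D^t\|^2=nH(w^t)^2,\qquad
\|D^{t+1}-D^t\|^2\le4nb^2L^2\|e^t\|^2,\qquad
\|N^t\|^2\le L^2\big(\|E^t\|^2+n\|e^t\|^2\big). \tag{7}
$$

**Removing the static response.** The input $D^t$ may be large, but it changes slowly. Under (S), we subtract the equilibrium that it would produce if it were constant. Set

$$
S^t=\eta(I-K^+)D^t,\qquad A^t=E^t-S^t,\qquad Z^t=P^t+\delta A^t,\qquad\delta=\frac{1-\beta}2,
$$

and define the potential

$$
\mathcal L^t=\|A^t\|^2+\frac{\nu}{1-\delta}\|Z^t\|_{K^+}^2 .
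$$

The columns of all these matrices lie in $\mathbf 1^\perp$, where $\rho I\preceq K\preceq I$. In particular, $I-K^+$ has operator norm at most $1/\rho$ there. We will use

$$
\nu\delta=\frac b2,\qquad\frac1{1-\delta}\le\frac43,\qquad\frac{\nu\delta^2}{\rho}=\frac{b^2}{4\omega^2}\le\frac1{256}. \tag{8}
$$

**Lemma A.3 (One step on symmetric networks).** *Under (S),*

$$
\mathbb E_t\mathcal L^{t+1}\le\Big(1-\frac b4\Big)\mathcal L^t-\frac\rho8\|A^t\|^2
+C\eta^2\Big(\frac{\|D^t\|^2}\rho+\frac{\|D^{t+1}-D^t\|^2}{b\rho^2}+\frac{\nu\|N^t\|^2}{b\rho}+n\sigma^2(1+\nu R)\Big).
$$

*Proof.* By (6), $D^{t+1}$ is determined by the history before round $t$. We drop the superscript $t$.

*Rewriting the update.* Put $B=A+\nu P$ and $U=E+\nu P-E^{t+1}$. Substitution in (5) gives

$$
U=K_tB+Q,\qquad Q=\eta(K-K_t)K^+D+\eta W_t(N+\Xi),\qquad P^{t+1}=(1-b)P-\beta U .
$$

We first hold the shift $S$ fixed. The new variables are then

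$$
A'=E^{t+1}-S=B-U,\qquad Z'=P^{t+1}+\delta A'=\tilde Z-(1-\delta)U,
$$

where $\tilde Z=(1-b)P+\delta B$. With $\vartheta=b/(2-b)\in[b/2,b]$, direct calculation gives

$$
\nu\tilde Z=\Big(1-\frac b2\Big)B-(1-b)A,\qquad\tilde Z=(1-\vartheta)Z+\vartheta\delta B. \tag{9}
$$

Let $\mathcal L'$ be the potential at $(A',Z')$, and put $\Omega=I+\nu K^+$. Since $\mathbb E_tU=KB+\eta(I-K)N$, expanding the squares gives

$$
\begin{aligned}
\mathbb E_t\mathcal L'\le{}&\|B\|^2-2\nu\langle\tilde Z,B\rangle+\frac\nu{1-\delta}\|\tilde Z\|_{K^+}^2\\
&-2\|B\|_K^2+\mathbb E_t\|U\|_\Omega^2\\
&-2\eta\big\langle B+\nu K^+\tilde Z,(I-K)N\big\rangle .
\end{aligned} \tag{10}
$$

*First line of (10).* The first identity in (9) gives

$$
\|B\|^2-2\nu\langle\tilde Z,B\rangle=(1-b)\big(\|A\|^2-\|B-A\|^2\big).
$$

The second identity, convexity and (8) give

$$
\frac\nu{1-\delta}\|\tilde Z\|_{K^+}^2\le\Big(1-\frac b2\Big)\frac\nu{1-\delta}\|Z\|_{K^+}^2+\frac b{192}\|B\|^2 . \tag{11}
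$$

As $\|B\|^2\le2\|A\|^2+2\|B-A\|^2$, the first line is at most $(1-b/2)\mathcal L-\frac12\|B-A\|^2$.

*Second line of (10).* From $K_t^2\preceq K_t$ and $\nu\chi\le1/8$ we have

$$
\mathbb E_t[K_t\Omega K_t]\preceq\tfrac98K. \tag{12}
$$

Using $\|U\|_\Omega^2\le\frac32\|K_tB\|_\Omega^2+3\|Q\|_\Omega^2$, the second line is at most $-\frac5{16}\rho\|B\|^2+3\mathbb E_t\|Q\|_\Omega^2$. We bound the three parts of $Q$ separately.

- A variance is at most a second moment, so (12) gives $\mathbb E_t\|(K-K_t)K^+D\|_\Omega^2\le\frac98\|D\|^2/\rho$.
- Since $W_t$ is a contraction, $\|W_tN\|_\Omega^2\le(1+\nu/\rho)\|N\|^2\le9(\nu/\rho)\|N\|^2$.
- By (12), $\mathbb E_t[W_t\Omega W_t]\preceq2\Omega+\frac94K\preceq5\Omega$. The noise rows are independent of one another and of $W_t$. Hence $\mathbb E_t\|W_t\Xi\|_\Omega^2\le5\sigma^2\operatorname{tr}(\Pi\Omega\Pi)\le5n\sigma^2(1+\nu R)$.

*Third line of (10).* Since $B=(1-b/2)A+\nu Z$, we have $\|B\|^2\le2\mathcal L$. By (11), $\|\nu K^+\tilde Z\|^2\lesssim(\nu/\rho)\mathcal L$. Using $\nu/\rho\ge1/8$ and Young's inequality, the third line is at most

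$$
\frac b8\mathcal L+\frac{C\eta^2\nu}{b\rho}\|N\|^2 .
$$

Finally, $\frac12\|B-A\|^2+\frac5{16}\rho\|B\|^2\ge\frac\rho8\|A\|^2$. Adding the three lines,

$$
\mathbb E_t\mathcal L'\le\Big(1-\frac{3b}8\Big)\mathcal L-\frac\rho8\|A\|^2+C\eta^2\Big(\frac{\|D\|^2}\rho+\frac{\nu\|N\|^2}{b\rho}+n\sigma^2(1+\nu R)\Big).
$$

*Updating the shift.* Put $V=S^{t+1}-S^t$. Then $(A^{t+1},Z^{t+1})=(A',Z')-(V,\delta V)$. By (8), the potential of $(V,\delta V)$ is at most $2\|V\|^2\le2\eta^2\|D^{t+1}-D^t\|^2/\rho^2$. The potential is a squared norm, so

$$
\mathcal L^{t+1}\le\Big(1+\frac b8\Big)\mathcal L'+\frac{C\eta^2}{b\rho^2}\|D^{t+1}-D^t\|^2 .
$$

The lemma follows from $(1+b/8)(1-3b/8)\le1-b/4$. ∎

We can now treat both network classes together. Let $\mathcal Z=\sum\mathbb EH(w^t)^2$.

**Lemma A.4 (Accumulated consensus error).** *Under (G) or (S), if $c_0$ is a sufficiently small absolute constant, then*

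$$
\mathcal C\le\mathcal M+\Big(\frac b\omega\Big)^4\Big(\mathcal Z+\frac{H(x^0)^2}b\Big)+b^3\Lambda\sigma^2\tau .
$$

*Proof.* We first show that

$$
\sum\mathbb E\|E^t\|^2\lesssim\eta^2\left(\frac{\|D^0\|^2}{b\rho^2}+\sum\mathbb E\Big[\frac{\|D^t\|^2}{\rho^2}+\frac{\|D^{t+1}-D^t\|^2}{b^2\rho^2}+\frac{\nu\|N^t\|^2}{b^2\rho}\Big]+\frac{n\sigma^2(1+\nu R)\tau}b\right). \tag{13}
$$

Under (S), sum Lemma A.3 over $t$. This bounds $(b/4+\rho/8)\sum\mathbb E\|A^t\|^2$ by the sum of the error terms and $\mathcal L^0\le2\eta^2\|D^0\|^2/\rho^2$. When dividing, use the lower bound $\rho/8$ for the terms $\|D^t\|^2/\rho$, and $b/4$ for all others. Then $\|E^t\|^2\le2\|A^t\|^2+2\eta^2\|D^t\|^2/\rho^2$ gives (13).

Under (G), we have $\nu=\rho/8$, so $\Theta\le(1-\rho/2)(1+\rho/4)\le1-\rho/4$. Lemma A.2 gives (13), because $\Pi\nabla F(X^t)=D^t+N^t$ and $b\le\rho/8$.

Now multiply (13) by $L^2/n$, and insert (7) and $\eta L=c_0b^2/\nu$:

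$$
\mathcal C\le Cc_0^2\left[\Big(\frac b\omega\Big)^4\Big(\frac{H(x^0)^2}b+\mathcal Z+\mathcal M\Big)+\Big(\frac b\omega\Big)^2(\mathcal C+\mathcal M)+b^3\Lambda\sigma^2\tau\right].
$$

Since $b\le\omega/8$, choosing $Cc_0^2\le1/2$ and absorbing $\mathcal C$ proves the lemma. ∎

### A.3 Proof of Theorem 3.1

We have $\tilde\eta L=c_0b\le b/8$. Lemmas A.1 and A.4 give, for every $\tau\le T$,

$$
\frac2{\tilde\eta}\big(\mathbb Ef(\hat x^\tau)-f(x^0)\big)+\mathcal G+30\mathcal M\le\Big(\frac b\omega\Big)^4\mathcal Z+\mathcal V, \tag{14}
$$

where

$$
\mathcal V=T\Big(\frac{b\sigma^2}n+b^3\Lambda\sigma^2\Big)+\Big(\frac b\omega\Big)^4\frac{H(x^0)^2}b .
$$

It remains to control $\mathcal Z$. The function $H(x)=\|\Pi\nabla F(\mathbf 1x^\top)\|/\sqrt n$ is $L$-Lipschitz.

**Class (H0).** Take $\tau=T$. By (6) and Cauchy–Schwarz, $L^2\mathbb E\|w^t-x^0\|^2\le4b^2T\mathcal M$ for $t<T$. Hence

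$$
\mathcal Z\le2T\zeta^2+8b^2T^2\mathcal M .
$$

The last entry of (2) gives $(b/\omega)^4b^2T^2\le1$. The growth of heterogeneity therefore contributes at most $8\mathcal M$ to (14), which the left side absorbs. We get

$$
\mathcal G+\mathcal M\le\frac{2\Delta}{\tilde\eta}+2T\Big(\frac b\omega\Big)^4\zeta^2+\mathcal V .
$$

**Class (H1).** Put $\underline f=\frac1n\sum_i\inf f_i$ and $\Phi=\max_{0\le t\le T}\mathbb Ef(\hat x^t)-\underline f$. Smoothness gives $H(x)^2\le2L(f(x)-\underline f)$. In particular $H(x^0)\le\zeta$, and by (6),

$$
\mathcal Z\le4LT\Phi+8\mathcal M .
$$

By (2), $b^5T\le\omega^4$, so $(b/\omega)^4\mathcal Z\le\Phi/\tilde\eta+\mathcal M$. Applying (14) at the time that attains $\Phi$ yields $\Phi/\tilde\eta\le2\Delta/\tilde\eta+\mathcal V$. Applying it again at $\tau=T$ gives

$$
\mathcal G+\mathcal M\le\frac{4\Delta}{\tilde\eta}+2\mathcal V .
$$

**Class (H2).** Take $\tau=T$. By (6), $\mathcal Z\le T\zeta^2+2\mathcal G+8\mathcal M$. The last two terms are absorbed in (14), because $b\le\omega/8$. Also $H(x^0)^2\le\zeta^2+2L\Delta$.

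In all three classes, $bT\ge1$ and $\tilde\eta=c_0b/L$ now give

$$
\mathcal E_T\lesssim\frac{L\Delta}{bT}+\frac{b\sigma^2}n+b^3\Lambda\sigma^2+\Big(\frac b\omega\Big)^4\zeta^2 .
$$

By (2), each of the last three terms is at most the first. Bounding $1/b$ by the sum of the reciprocals of the entries of (2) proves (3). ∎

## B Lower Bound Proofs

**Instances.** Let $x^0=0$, and choose signs $s_i\in\{\pm1\}$ with sum zero. For $h>0$ and $\ell,a,x^\star\ge0$ with $h+\ell\le L$, set

$$
f_i(x)=\frac h2(x-x^\star)^2+s_i\Big(\frac\ell2x^2+ax\Big).
$$

Then $f(x)=\frac h2(x-x^\star)^2$ and $H(x)=|\ell x+a|$. The iterates have the form $x_i^t=\bar x^t+s_iy^t$. Put

$$
u^t=\bar x^t-x^\star,\qquad\bar u=\frac1T\sum_{t=0}^{T-1}|u^t|,\qquad a_\star=a+\ell x^\star .
$$

Thus $\mathcal E_T\ge h^2\bar u^2$, and the gradient at node $i$ is $(hu^t+\ell y^t)+s_i(hy^t+\ell u^t+a_\star)$.

**A scalar recurrence.** Extend all sequences by zero to $t<0$, and let $\mathbb 1$ be the indicator of $t\ge0$. Let $\partial$ be the forward difference and put $\alpha=\rho/(1-\rho)\le2\rho$. Define polynomials in $\partial$ as follows.

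| | $p$ | $r$ | $k$ |
|---|---|---|---|
| QG-DSGDm | $\partial(\partial+b)$ | $(\partial+\nu)(1+\partial)$ | $\eta(\partial+\nu)$ |
| DSGDm | $\partial(\partial+1-\beta)$ | $(\partial+1-\beta)(1+\partial)$ | $\eta(1+\partial)$ |

The matrix $W_t$ preserves the mean and divides the signed component by $1+\alpha$. With $P_0=p+hk$ and $P_1=P_0+\alpha r$, eliminating the buffer gives

$$
P_0u+\ell ky=-x^\star p\mathbb 1,\qquad P_1y+\ell ku=-a_\star k\mathbb 1 . \tag{15}
$$

All these polynomials have nonnegative coefficients and degree at most two. A hat denotes evaluation at $1/T$. The next lemma does not require the recurrence to be stable.

**Lemma B.1 (Finite-horizon response).** *Let $c_1=5^{-5}$ and $T\ge5$. Then*

$$
\bar u\,\big(\hat P_0\hat P_1+\ell^2\hat k^2\big)\ge c_1\ell a_\star\hat k^2-x^\star\hat p\hat P_1 . \tag{16}
$$

*If $\ell=0$, then also $\bar u\hat P_0\ge c_1x^\star\hat p$.*

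*Proof.* Eliminating $y$ from (15) gives

$$
(P_0P_1-\ell^2k^2)u=(\ell a_\star k^2-x^\star pP_1)\mathbb 1 .
$$

The summation operator $(\mathsf Sv)^t=\sum_{j<t}v^j$ inverts $\partial$ on sequences that vanish for all sufficiently negative $t$. For $1\le m\le5$,

$$
|(\mathsf S^mu)^T|\le T^m\bar u,\qquad c_1T^m\le(\mathsf S^m\mathbb 1)^T=\binom Tm\le T^m .
$$

Apply $\mathsf S^5$ to the recurrence, evaluate at time $T$, and divide by $T^5$. This proves (16). For $\ell=0$, do the same with the first equation of (15). ∎

**Lemma B.2 (Weak damping is slow).** *For QG-DSGDm on the instance $h=L$, $\ell=a=0$, $x^\star=\sqrt{2\Delta/L}$,*

$$
\mathcal E_T\gtrsim L\Delta\min\Big\{1,\frac1{(b+\eta L)T}\Big\}.
$$

*Proof.* Put $\gamma=b+\eta L$, and note that $(Lu^0)^2=2L\Delta$. If $\gamma\ge1/8$, the term $t=0$ suffices.

Otherwise, $u^1=(1-\eta L)u^0$, and for $t\ge0$ the sequence solves the recurrence with characteristic polynomial $(z-1)^2+\gamma(z-1)+\eta L\nu$. Consider times $t\le1/(8\gamma)$.

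If the roots $z_1,z_2$ are real, they lie in $[1-\gamma,1]$, and

$$
u^t=z_1^tu^0+(u^1-z_1u^0)\sum_{j=0}^{t-1}z_1^jz_2^{t-1-j}.
$$

Hence $|u^t|\ge(1-2\gamma t)|u^0|\ge\frac34|u^0|$.

If the roots are $\varrho e^{\pm i\varphi}$ and not real, then $1-\gamma\le\varrho\le1$ and $\varrho\cos\varphi=1-\gamma/2$. In this case

$$
\frac{u^t}{u^0}=\varrho^t\cos t\varphi+\Big(\frac\gamma2-\eta L\Big)\varrho^{t-1}\frac{\sin t\varphi}{\sin\varphi}.
$$

The second term has modulus at most $\gamma t/2\le1/16$. Thus $|u^t|\ge\frac38|u^0|$ whenever $|\cos t\varphi|\ge1/2$. For every $t$, this cosine condition holds at $t$ or at $2t$. It therefore holds on at least a quarter of any initial segment of times.

In both cases, summing over $t<T$ with $t\le1/(8\gamma)$ proves the lemma. ∎

**Proof of Theorem 4.1.** Put $\theta=\epsilon/(L\Delta)$, which is positive by Lemma B.2. We may assume that $\theta$ is below a sufficiently small absolute constant, since otherwise all claims hold. Instances with $\ell=a=0$ and $x^\star=\sqrt{2\Delta/h}$ belong to all three classes.

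*Step 1: the average must move fast enough.* Take such an instance with $h=h_1:=2\theta L/c_1^2$. Lemma B.1 gives

$$
\sqrt\epsilon\ge h_1\bar u\ge2\sqrt\epsilon\,\frac{\hat p}{\hat p+h_1\hat k}.
$$

For both algorithms, therefore,

$$
\hat p\le h_1\hat k. \tag{17}
$$

For QG-DSGDm, Lemma B.2 also gives $b+\eta L\gtrsim1/(\theta T)$. So either $\eta L\gtrsim1/(\theta T)$ or $b\gtrsim1/(\theta T)$. In the second case $\nu\ge b\ge1/T$, and (17) gives $b/T\lesssim\theta\eta L\nu$. Together,

$$
\eta L\gtrsim\min\Big\{\frac1{\theta T},\ \frac1{\nu\theta^2T^2}\Big\}. \tag{18}
$$

*Step 2: growing heterogeneity limits the step size.* In class (H0), take

$$
a=0,\qquad h=\frac{2h_1}{c_1},\qquad x^\star=\sqrt{2\Delta/h},\qquad\ell^2=\frac{\hat P_0\hat P_1}{\hat k^2}.
$$

Here $H(x^0)=0$, and $h\le L/8$ because $\theta$ is small. By (17), $\hat p\le c_1\hat P_0/2$. Then (16) gives $\bar u\ge c_1x^\star/4$, and hence

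$$
\mathcal E_T\ge\frac{c_1^2h\Delta}8=\frac{\epsilon}{2c_1}>\epsilon .
$$

This instance must therefore violate $h+\ell\le L$, so $\ell>L/2$. Since $\hat P_0\le2h\hat k$, we obtain $L^2/4<2h(2h+\alpha\hat r/\hat k)$. It follows that

$$
\frac{L\hat k}{\hat r}\lesssim\rho\theta. \tag{19}
$$

For QG-DSGDm, (19) says $\eta L\lesssim\rho\theta$. Combining it with (18),

$$
\theta\gtrsim\min\big\{(\rho T)^{-1/2},\ (\rho\nu T^2)^{-1/3}\big\}\gtrsim(\omega T)^{-2/3}.
$$

The last step uses $\rho\lesssim\omega$, $\rho\nu\le\omega^2$ and $\omega T\ge1$. This proves part 2.

For QG-DSGDm we also have $\hat p/\hat k\ge(1-\beta)/(\eta T)$. Then (17) and (19) give $\theta^2\gtrsim(1-\beta)/(\rho T)$. For DSGDm, $\hat r\le2T\hat p\le2Th_1\hat k$, and (19) gives $\theta^2\gtrsim1/(\rho T)$. This proves part 3.

*Step 3: bounded heterogeneity limits the step size.* Assume $\zeta>0$, and take $x^\star=0$, $h=L/2$, $\ell=L/4$ and $a=\zeta/2$. Then

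$$
H(x^0)\le\zeta,\qquad H(x)^2\le\zeta^2+|f'(x)|^2,\qquad\inf f_i\ge-\frac{\zeta^2}{2L}.
$$

The instance thus belongs to whichever class is being considered. For QG-DSGDm, (17) gives $\hat P_0\le L\hat k$ and $\hat P_1\le(L+4\rho/\eta)\hat k$. By (16),

$$
\sqrt\epsilon\gtrsim\zeta\,\frac{\eta L}{\eta L+\rho}.
$$

If $\epsilon\gtrsim\zeta^2$, part 1 holds. Otherwise $\sqrt\epsilon/\zeta$ is below a small absolute constant, and $\eta L\lesssim\rho\sqrt\epsilon/\zeta$.

Put $v=1/(\theta\omega T)$. By (18), $\min\{v,v^2\}\lesssim\sqrt\epsilon/\zeta$. This forces $v\le1$, and so $v^2\lesssim\sqrt\epsilon/\zeta$. Equivalently,

$$
\epsilon^{5/2}\gtrsim\zeta\Big(\frac{L\Delta}{\omega T}\Big)^2,
$$

which proves part 1. ∎

## C Stability Threshold Proofs

**Convergence below the threshold.** We have $\|\Pi\nabla F(X^t)\|^2\le2n\zeta^2+2L^2\|E^t\|^2$. Lemma A.2 with $\tau=T$ gives

$$
\mathcal C\le\frac{\eta^2L^2}{(1-\Theta)^2}\big(2T\zeta^2+2\mathcal C+T\sigma^2\big).
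$$

The prefactor is at most $1/64$, so $\mathcal C$ can be absorbed on the left. The other step-size condition is $\tilde\eta L\le b/8$. Lemma A.1 and $T\mathcal E_T\le2(\mathcal G+\mathcal M)$ prove part 1 of Theorem 4.2.

**An instability criterion.** Take $f_1(x)=\frac L2(x-1)^2$ and $f_i(x)=\frac L2x^2$ for $i>1$, with $x^0=0$. The heterogeneity is constant in $x$. Let $W$ be circulant, and let $\lambda\ne0$ be the eigenvalue of a nonconstant Fourier mode. The coefficient $y^t$ of $X^t$ in this mode satisfies

$$
y^{t+1}=\lambda\big((1-\eta L)y^t+\beta v^t+\eta La\big),\qquad v^{t+1}=\mu v^t+\nu(y^{t+1}-y^t),
$$

with $y^0=v^0=0$ and some $a\ne0$. For large $|z|$,

$$
\sum_{t\ge0}y^tz^{-t}=\frac{\lambda\eta La\,z(z-\mu)}{(z-1)\,q_\eta(z)},
\qquad
q_\eta(z)=\big(z-\lambda(1-\eta L)\big)(z-\mu)-\lambda\beta\nu(z-1).
$$

Suppose that $q_0$ has a root outside the closed unit disc. By continuity, so does $q_\eta$ for all sufficiently small $\eta>0$. The numerator does not vanish there, so $y^t$ is unbounded. Hence so is $\frac1n\sum_if(x_i^t)=f(\bar x^t)+\frac L{2n}\|E^t\|^2$.

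**Divergence above the threshold.** Take $n=2$ and the doubly stochastic matrix with second eigenvalue $\lambda=-\sqrt{1-\rho}$. It satisfies (G), and

$$
q_0(-1)=(1+\mu)(1-\Theta)<0 .
$$

Thus $q_0$ has a real root below $-1$, which proves part 2.

**Directed rings.** Take $\lambda=(1+e^{2\pi i/n})/2$ and put $s=\sin^2(\pi/n)$. Then $\operatorname{Re}\lambda=|\lambda|^2=1-s$ and $(\operatorname{Im}\lambda)^2=s(1-s)$. For $\beta=\mu=0.9$,

$$
q_0(z)=z^2-a_1z+a_2,\qquad a_1=0.9+1.09\lambda,\qquad a_2=0.99\lambda .
$$

If both roots $z_1,z_2$ were in the closed unit disc, we would have

$$
|a_1-a_2\bar a_1|=\big|z_1(1-|z_2|^2)+z_2(1-|z_1|^2)\big|\le(|z_1|+|z_2|)(1-|z_1z_2|)\le1-|a_2|^2 .
$$

Substituting the coefficients gives, exactly,

$$
|a_1-a_2\bar a_1|^2-(1-|a_2|^2)^2=s\,(0.035621-0.225621\,s).
$$

For $n\ge8$ we have $0<s<0.15$, so the right side is positive. A root therefore lies outside the closed unit disc, which proves part 3. ∎
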